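\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\T}{{\rm T}}
\newcommand{\Op}{{\rm O}_{\rm p}}
\newcommand{\op}{{\rm o}_{\rm p}}
\allowdisplaybreaks

\title{\large\bf On the Consistency of the Bias Correction of the AIC under Arbitrary Designs: A M\"untz Condition on the Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To tune the SCAD, the MCP or the Bridge by an AIC, one must estimate the bias of the log-likelihood. We determine the response distributions for which this can be done in high dimension under every design and for every fitting algorithm. The setting is a one-parameter natural exponential family with true and fitted linear predictors in a known compact interval. At most $s$ of the $p$ coefficients are non-zero, and $d=s\log(ep/s)\to\infty$. We prove that the realized bias can always be estimated with error $\op(d+L)$, where $L$ is the Kullback--Leibler loss of the fit, if and only if the support $\mathcal Y$ of the response satisfies $\sum_{y\in\mathcal Y}(1+|y|)^{-1}=\infty$. For Gaussian, Poisson, negative binomial, gamma and inverse Gaussian responses with known dispersion, the error is $\Op(d^{-c})(d+L)$ for some $c>0$. The resulting randomized AIC is then loss efficient over grids of up to $\exp(d^{1/32})/2$ tuning values, provided that the smallest loss is of larger order than $d^{1-c}$. In logistic regression, no rule tunes the Lasso, the SCAD, the MCP or the Bridge efficiently under every design. A consistent correction still exists for full-rank designs whose squared leverages sum to ${\rm o}(p)$.
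\end{abstract}

\section{Introduction}

The Lasso \citep{Tib96}, the SCAD \citep{FanLi01}, the MCP \citep{Zha10} and the Bridge \citep{FraFri93} each produce a family of fits indexed by a tuning parameter $\lambda$. The principle of \citet{Aka73} is to compare these fits by their log-likelihoods, after correcting the bias that comes from using the data twice. For a non-convex penalty this correction is hard to obtain. The fit can jump as the data vary, and what is computed is usually a local solution that depends on the algorithm.

For generalized linear models with a fixed number of coefficients, the bias was evaluated by \citet{NinKaw16} and \citet{UmeEtAl19}. \citet{UmeNin16} showed that, under the oracle property, the size of the active set estimates the asymptotic bias consistently. They closed by asking whether their criterion is asymptotically loss efficient when the dimension grows, that is, whether the ratio of the selected loss to the smallest available loss tends to one. In high dimension the oracle property can fail, and jumps add a term to the bias that the active set does not count \citep{Tib15,MikHan18}. A more basic question therefore comes first: for which models does any consistent bias correction exist?

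The known answers restrict the design, the estimator or the target. \citet{ZhaLiTsa10} and \citet{FlyHurSim13} proved efficiency of AIC-type criteria under regularity conditions on the design and the penalty. \citet{BelZha21} bounded the error of the risk estimate of \citet{Ste81} for Gaussian responses and weakly differentiable fits. Under random designs, the prediction error of convex fits can be estimated; see \citet{Bel26} and \citet{ParLee26} for recent work. Perturbation methods \citep{Efr04,Tia20,OliLeiTib21} apply to discontinuous fits, but the unbiased versions estimate the risk at an inflated noise level. \citet{BarGirHue14} select among arbitrary estimators of a Gaussian mean. For sparse fits their bound contains a constant factor and a remainder of order $d=s\log(ep/s)$, where $s$ is the number of non-zero coefficients. This is the worst-case order of the loss itself, so efficiency requires a smaller remainder.

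We answer the question for one-parameter natural exponential families, assuming that the true and fitted linear predictors lie in a known compact interval. Let $\mathcal Y$ be the support of the response and let $d\to\infty$. The realized bias can be estimated with error $\op(d+\text{loss})$, under every design and for every fitting algorithm, if and only if
\begin{align*}
\sum_{y\in\mathcal Y}\frac{1}{1+|y|}=\infty .
\end{align*}
The same condition decides whether one can always select a fit whose excess loss is $\op(d+\text{smallest loss})$ (Theorem \ref{thm;iff}). It holds for every continuous response and for counts supported on all non-negative integers. It fails for binomial responses.

The positive half is constructive. We give a new, randomized criterion that needs only refits and does not use $s$. For five standard families it is loss efficient over a finite grid once the smallest loss is of larger order than $d^{1-c}$ (Theorem \ref{thm;eff}). For logistic regression, there is a design on which no criterion tunes the four penalties above efficiently (Theorem \ref{thm;logit}). Consistency is restored when the leverages are small (Theorem \ref{thm;lev}).

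The necessity of the condition rests on the classical non-identifiability of mixtures \citep{Rob56,Sap95}. The main work is sufficiency, because an arbitrary fit couples all the observations. We replace observations by draws from a pilot fit, so slowly that the law of the data hardly changes. A similar effect underlies sample amplification \citep{AxeEtAl20}. M\"untz approximation turns the removed observations into a validation sample, and takes the place of the exact identities of \citet{Ste81} and \citet{Hud78}. We then undo the replacements and correct the pilot at each step by a projection of the type introduced by \citet{Kac37}. The analysis of these steps uses a squared-error potential, as in multicalibration \citep{HebEtAl18}, and a random number of steps, as in \citet{Mon08}.

Section \ref{sec;set} gives the setting. Section \ref{sec;asy} develops the refitting scheme, and Section \ref{sec;ic} derives the criterion and its efficiency. Section \ref{sec;nec} proves necessity, Section \ref{sec;logit} treats logistic regression, and Section \ref{sec;con} concludes. Several proofs are in the Appendix.

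\section{Setting and assumptions for asymptotics}\label{sec;set}

Let $f_\theta(y)=\exp\{y\theta-a(\theta)\}$ be a natural exponential family of densities with respect to a measure $\nu$ on $\mathbb R$. Its support $\mathcal Y$ is assumed to contain at least two points. Any dispersion parameter is known and is absorbed in $\nu$. Fix a compact interval $I$, of length $|I|>0$, in the interior of the natural parameter space. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and $I$ and may change from line to line.

We observe independent $y_i\sim f_{\theta_i^*}$, $i=1,\ldots,n$, with means $\mu_i=a'(\theta_i^*)$. The design $X$ is any fixed $n\times p$ matrix. The log-likelihood of a vector $\theta$ of linear predictors is $\ell(\theta)=\sum_i\{y_i\theta_i-a(\theta_i)\}$. The fits of main interest are $\hat\theta_\lambda=X\hat\beta_\lambda$, where $\hat\beta_\lambda$ is a global, local or approximate minimizer of
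\begin{align}
-\ell(X\beta)+\sum_{j=1}^p\eta_\lambda(\beta_j)\quad\text{subject to}\quad X\beta\in I^n,
\label{eq;pen}
\end{align}
and $\eta_\lambda$ is a penalty. More generally, we allow any $M$ measurable maps $y\mapsto\hat\theta_\lambda(y)$ that can be evaluated on other data sets.

Put $\phi(k)=k\log(ep/k)$ and $\phi(0)=0$. For a number $d\ge2$ we use the following conditions.
\begin{itemize}
\item[(C1)] The vector $\theta^*$ and all values of the maps $\hat\theta_\lambda$ lie in $I^n$.
\item[(C2)] There is $\bar\beta$ with $X\bar\beta\in I^n$ and $\|X\bar\beta-\theta^*\|^2+\phi(\|\bar\beta\|_0)\le d$.
\item[(C3)] $\log(2M)\le d^{1/32}$.
\end{itemize}
Condition (C2) holds with $d=\phi(s)$ in a model with at most $s$ non-zero coefficients, and it also allows misspecification. A \emph{sequence of problems} is a sequence of choices of $n$, $p$, $X$, $d$ and fits, subject to these conditions, with $d\to\infty$ and with $\nu$ and $I$ fixed. The symbols $\Op$ and $\op$ are uniform over all $\theta^*$ satisfying (C1) and (C2). The condition on the family is
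\begin{itemize}
\item[(M)] $\sum_{y\in\mathcal Y}(1+|y|)^{-1}=\infty$.
\end{itemize}
An uncountable sum of positive terms is infinite, so (M) holds whenever $\mathcal Y$ is uncountable.

The loss is twice the Kullback--Leibler divergence,
\begin{align*}
L(\theta)=2\sum_{i=1}^n\{a(\theta_i)-a(\theta_i^*)-\mu_i(\theta_i-\theta_i^*)\}.
\end{align*}
On $I^n$ it lies between $c\|\theta-\theta^*\|^2$ and $C\|\theta-\theta^*\|^2$. Write $L_\lambda=L(\hat\theta_\lambda)$ and $L^*=\min_\lambda L_\lambda$. The \emph{realized bias} is $B_\lambda=(y-\mu)^\T(\hat\theta_\lambda-\theta^*)$. It is the exact correction, since
\begin{align}
-2\ell(\hat\theta_\lambda)+2B_\lambda=L_\lambda-2\ell(\theta^*).
\label{eq;id}
\end{align}
The classical AIC approximates $\E[B_\lambda]$. We estimate $B_\lambda$ itself, which also estimates its mean whenever it concentrates. For general fits the mean is out of reach. Under the identity design, a fit can use $y_1$ to switch between two rules, so that $\E[B_\lambda]/n$ depends on the single parameter $\theta_1^*$.

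Given estimates $\hat B_\lambda$, define
\begin{align}
{\rm AIC}_\lambda=-2\ell(\hat\theta_\lambda)+2\hat B_\lambda,\qquad
\varepsilon=\max_\lambda\frac{|\hat B_\lambda-B_\lambda|}{d+L_\lambda}.
\label{eq;aic}
\end{align}
We call the correction \emph{consistent} if $\varepsilon=\op(1)$. If $\hat\lambda$ minimizes ${\rm AIC}_\lambda$, then \eqref{eq;id} gives $(1-2\varepsilon)(L_{\hat\lambda}-L^*)\le4\varepsilon(d+L^*)$. Hence
\begin{align}
L_{\hat\lambda}-L^*\le8\varepsilon(d+L^*)\qquad\text{when }\varepsilon\le1/4.
\label{eq;oracle}
\end{align}

\section{Asymptotic behavior of a refitting scheme}\label{sec;asy}

\subsection{Preparation}

Assign each index to one of two halves by an independent fair coin. For a half $\mathcal N$, put $z_i=2y_i1\{i\notin\mathcal N\}$, so that $\E[z_i]=\mu_i$. Let $\tilde\theta^{\mathcal N}$ maximize
\begin{align*}
z^\T\theta-\sum_{i=1}^na(\theta_i)-C_0\phi(\|\beta\|_0)\qquad\text{over }\theta=X\beta\in I^n .
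\end{align*}
This pilot uses no response from $\mathcal N$. The next lemma is a model selection bound of the type in \citet{BirMas01}; it is proved in Appendix \ref{app;pilot}.

\begin{lem}[Pilot]\label{lem;pilot}
For a suitable $C_0$ depending only on $\nu$ and $I$, conditions (C1) and (C2) imply
$\Prob(\|\tilde\theta^{\mathcal N}-\theta^*\|^2>Cd)\le2e^{-d}$.
\end{lem}

Let $\tilde\theta$ agree with $\tilde\theta^{\mathcal N}$ on each half $\mathcal N$. Put $\tilde\mu_i=a'(\tilde\theta_i)$ and $v_\lambda=\hat\theta_\lambda-\tilde\theta$. Then
\begin{align}
B_\lambda=(y-\mu)^\T v_\lambda+(y-\mu)^\T(\tilde\theta-\theta^*).
\label{eq;dec}
\end{align}
The last term is $\Op(d^{1/2})$, by conditional independence within each half. It remains to find a vector $m$ for which $v_\lambda^\T(m-\mu)$ is small. The choice $m=\tilde\mu$ only gives a bound of order $d^{1/2}\|v_\lambda\|$, which is not enough.

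\subsection{Validation kernels}

For $V\ge1$, put $\mathcal K=[-\log V,\log V]$. A \emph{kernel of size $V$} is a measurable function $g(y,x;t)$, with $t\in I$, that is bounded by $V$ in absolute value and vanishes unless $y,x\in\mathcal K$. Its \emph{defect} is
\begin{align}
r(\theta,t)=\int\left[\frac{f_t(x)}{f_\theta(x)}\int g(y,x;t)f_\theta(y)\nu({\rm d}y)-\{a'(\theta)-a'(t)\}\right]^2f_\theta(x)\nu({\rm d}x).
\label{eq;defect}
\end{align}
Below, $y$ is a removed observation, $x$ is its replacement and $t$ is the pilot value. The ratio $f_t(x)/f_\theta(x)$ appears because $x$ carries information on whether a replacement took place. A good kernel cancels this ratio without knowing $\theta$.

Let $\omega(V)$ be the infimum of all $\gamma\ge0$ such that some kernel of size $V$ satisfies $r(\theta,t)\le\gamma^2(\theta-t)^2$ on $I^2$. The function $\omega$ is non-increasing, and the kernel $g=0$ shows that $\omega\le\max_Ia''$. Condition (M) enters the construction only through the following lemma, proved in Appendix \ref{app;muntz}.

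\begin{lem}[Approximation]\label{lem;muntz}
Under (M), $\omega(V)\to0$ as $V\to\infty$. For the Gaussian, Poisson, negative binomial, gamma and inverse Gaussian families, $\omega(V)\le CV^{-c}$.
\end{lem}

\subsection{Replacement chain}\label{sec;chain}

In the rest of this section we fix a half $\mathcal N$, and condition on the split and on the responses outside $\mathcal N$. All vectors are restricted to $\mathcal N$. Thus $\tilde\theta$ is fixed, and $v_\lambda$ is a function of the responses in $\mathcal N$. Fix a kernel of size $V$, a scale $A\ge1$, a probability $h\in(0,1]$ and an integer $K\ge1$. Put
\begin{align*}
R=\sum_{i\in\mathcal N}(\tilde\theta_i-\theta_i^*)^2,\qquad
\Gamma=\sum_{i\in\mathcal N}r(\theta_i^*,\tilde\theta_i),\qquad
u_\lambda(y)=\frac{v_\lambda(y)}{(\|v_\lambda(y)\|^2+A)^{1/2}} .
\end{align*}
Note that $\|u_\lambda\|\le1$ and $\|u_\lambda\|_\infty\le|I|A^{-1/2}$.

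Starting from $y^{(0)}=y$, generate $(y^{(k)},w^{(k)})$ from $y^{(k-1)}$, independently over coordinates. With probability $h$, draw $x$ from $f_{\tilde\theta_i}$. If a draw is made and both $y_i^{(k-1)}$ and $x$ lie in $\mathcal K$, set
\begin{align*}
y_i^{(k)}=x,\qquad w_i^{(k)}=\tilde\mu_i+g(y_i^{(k-1)},x;\tilde\theta_i)/h .
\end{align*}
Otherwise set $y_i^{(k)}=y_i^{(k-1)}$ and $w_i^{(k)}=\tilde\mu_i$. The vector $w^{(k)}$ is used to validate the fits computed from $y^{(k)}$. Its error in that role is
\begin{align*}
e_k=\max_\lambda|u_\lambda(y^{(k)})^\T(w^{(k)}-\mu)| .
\end{align*}
The following lemma is proved in Appendix \ref{app;chain}.

\begin{lem}[Replacement]\label{lem;chain}
There is $C_1\ge1$, depending only on $\nu$ and $I$, such that the following holds with $W=(2V)^{C_1}$ for $1\le k\le K$. The laws of $y^{(k)}$ and $y^{(0)}$ are within $WKhR^{1/2}$ in total variation, and $\E[e_k^2]\le\Xi$, where
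\begin{align*}
\Xi=C(1+WKh)\Gamma+CW^2\left\{K^2h^2R+\frac{\log(2M)}{h}+\frac{\log^2(2M)}{h^2A}\right\}.
\end{align*}
\end{lem}

\subsection{Surrogate for the mean}\label{sec;sur}

The \emph{$k$-th update} of a vector $m$ is
\begin{align*}
m\longmapsto m+uu^\T(w^{(k)}-m),
\end{align*}
where $u$ is the first of the vectors $u_\lambda(y^{(k)})$ that maximizes $|u^\T(w^{(k)}-m)|$. Draw $\kappa$ uniformly from $\{0,\ldots,K-1\}$. Start from $\tilde\mu$, apply the updates $\kappa,\kappa-1,\ldots,1$ in this order, and call the result $\hat m$. We wish to bound $\Delta(y,\hat m)$, where
\begin{align*}
\Delta(y,m)=\max_\lambda|u_\lambda(y)^\T(m-\mu)| .
\end{align*}

Suppose that the $k$-th update sends $m$ to $m'$. Put $t=u^\T(m-\mu)$ and $e=u^\T(w^{(k)}-\mu)$. Since $\|u\|\le1$,
\begin{align}
\|m'-\mu\|^2-\|m-\mu\|^2\le2(e-t)t+(e-t)^2=e^2-t^2 .
\label{eq;step}
\end{align}
By the choice of $u$, we have $\Delta(y^{(k)},m)\le|t|+2e_k$. The right-hand side of \eqref{eq;step} is therefore at most $5e_k^2-\Delta(y^{(k)},m)^2/2$.

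For the analysis, consider the full run in which $m_K=\tilde\mu$ and $m_{k-1}$ is the $k$-th update of $m_k$. Summing over the steps and using $\|\tilde\mu-\mu\|^2\le CR$, we obtain
\begin{align}
\frac1K\sum_{k=1}^K\E[\Delta(y^{(k)},m_k)^2]\le\frac{CR}{K}+10\,\Xi .
\label{eq;avg}
\end{align}

This concerns the fits on the perturbed data, and we must transfer it to the observed data. The chain is time homogeneous, and $m_k$ depends only on the steps after $k$. Hence the conditional law of $m_k$ given $y^{(k)}=x$ equals the conditional law of $\hat m$ given $y^{(0)}=x$ and $\kappa=K-k$. By Lemma \ref{lem;chain}, the law of $(y^{(k)},m_k)$ is thus within $WKhR^{1/2}$ of the law of $(y,\hat m)$ given $\kappa=K-k$. Apply this to the function $\min\{1,\Delta^2/\tau\}$, average over $k$, and use \eqref{eq;avg}. This gives the first inequality below. The second follows by summing \eqref{eq;step}.

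\begin{lem}[Surrogate]\label{lem;sur}
Conditionally on the split and on the responses outside $\mathcal N$, for every $\tau>0$,
\begin{align}
\E[\min\{1,\Delta(y,\hat m)^2/\tau\}]&\le C(R/K+\Xi)/\tau+WKhR^{1/2},\label{eq;sur1}\\
\E[\|\hat m-\mu\|^2]&\le CR+K\Xi .\label{eq;sur2}
\end{align}
\end{lem}

\section{Information criterion}\label{sec;ic}

\subsection{Consistency of the bias correction}

Because $d$ is unknown, we use the scales $A_j=\exp\{(5/4)^j\}$, $j\ge0$. At the scale $A=A_j$, take
\begin{align}
K=\lceil A^{1/16}\rceil,\qquad h=A^{-7/8},\qquad V=A^{1/(64C_1)},
\label{eq;par}
\end{align}
and a kernel of size $V$ with $r(\theta,t)\le\{\omega(V)+1/V\}^2(\theta-t)^2$. Run the procedure of Section \ref{sec;sur} on each half, and join the two outputs into $\hat m_j\in\mathbb R^n$. Let $j(\lambda)$ be the smallest $j$ with $\|v_\lambda\|^2<A_{j+1}$, where the norm is now over all $n$ coordinates. Our criterion is \eqref{eq;aic} with
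\begin{align}
\hat B_\lambda=(y-\hat m_{j(\lambda)})^\T(\hat\theta_\lambda-\tilde\theta).
\label{eq;bhat}
\end{align}
Since $\|v_\lambda\|^2\le|I|^2n$, each fit has to be recomputed at most $Cn^{1/16}$ times.

To bound $\varepsilon$, we may assume that $d$ is large. By Lemma \ref{lem;pilot}, both halves satisfy $R\le Cd$ except with probability $4e^{-d}$. On this event, $d+\|v_\lambda\|^2\le C(d+L_\lambda)$. By \eqref{eq;dec},
\begin{align*}
B_\lambda-\hat B_\lambda=v_\lambda^\T(\hat m_{j(\lambda)}-\mu)+(y-\mu)^\T(\tilde\theta-\theta^*).
\end{align*}
We bound the contribution of one half $\mathcal N$, conditioning as in Section \ref{sec;chain} and assuming $R\le Cd$ for that half. Its contribution to the last term has second moment at most $Cd$. For the first term it suffices to bound $\sum_j\E[\min\{1,\Psi_j\}]$, where
\begin{align*}
\Psi_j=\max_{\lambda:\,j(\lambda)=j}\frac{\{\sum_{i\in\mathcal N}v_{\lambda,i}(\hat m_{j,i}-\mu_i)\}^2}{(d+\|v_\lambda\|^2)^2}
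\end{align*}
and an empty maximum is zero. From \eqref{eq;par} we have $W\le CA^{1/64}$ and $WKh\le CA^{-51/64}$. With (C3), this gives
\begin{align}
\Xi\le C\left[\{\omega(V)^2+V^{-2}+A^{-51/32}\}d+A^{29/32}d^{1/32}+A^{25/32}d^{1/16}\right].
\label{eq;xi}
\end{align}

First let $A=A_j\ge d^{3/4}$. Then $j(\lambda)=j$ implies $\|v_\lambda\|^2\ge A$, so that $\Psi_j\le2\Delta(y,\hat m_j)^2/(d+A)$. The last two terms in \eqref{eq;xi} are at most $A^{19/20}$, and $WKhR^{1/2}\le CA^{-1/8}$. Inequality \eqref{eq;sur1} with $\tau=d+A$ yields
\begin{align*}
\E[\min\{1,\Psi_j\}]\le C\omega(d^c)^2\frac{d}{d+A_j}+CA_j^{-c}.
\end{align*}
At most two scales lie in $[d^{3/4},d]$, and $A_{j+1}/A_j\ge e^{1/4}$. The sum over all $A_j\ge d^{3/4}$ is therefore at most $C\{\omega(d^c)^2+d^{-c}\}$.

Next let $A_j<d^{3/4}$. Then $j(\lambda)=j$ implies $\|v_\lambda\|^2<d^{15/16}$. Moreover, $\Xi\le Cd$ and $K\le2d^{3/64}$. The Cauchy--Schwarz inequality and \eqref{eq;sur2} give
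\begin{align*}
\E[\Psi_j]\le Cd^{15/16}d^{1+3/64}d^{-2}=Cd^{-1/64},
\end{align*}
and there are at most $C\log d$ such scales. Adding the two halves proves the following theorem.

\begin{thm}[Consistency]\label{thm;cons}
Under (C1)--(C3), the correction \eqref{eq;bhat} satisfies
\begin{align*}
\E[\min\{1,\varepsilon^2\}]\le C\{\omega(d^c)^2+d^{-c}\}
\end{align*}
for every design and every collection of fits. Under (M), it is consistent along every sequence of problems.
\end{thm}

\subsection{Loss efficiency}

For the five families in Lemma \ref{lem;muntz}, Theorem \ref{thm;cons} gives $\varepsilon=\Op(d^{-c})$. By \eqref{eq;oracle}, efficiency follows once $L^*$ is of larger order than $d^{1-c}$. The next lemma shows that small values of $L^*$ are exceptional, whatever the fits are.

Let $\mathcal V$ be spanned by $s$ linearly independent columns of $X$. Let $\theta^0\in\mathcal V$ satisfy $[\theta_i^0-b,\theta_i^0+b]\subset I$ for all $i$, where $b>0$ is fixed. Denote by $\Pi$ the law of $\theta^0+\xi$, where $\xi$ is a standard normal vector in $\mathcal V$ conditioned on $\|\xi\|_\infty\le b$.

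\begin{lem}[Size of the smallest loss]\label{lem;gen}
Let $M\le e^s$, and draw $\theta^*$ from $\Pi$. There is $C_b$, depending only on $\nu$, $I$ and $b$, such that $\Prob(L^*\le\gamma^2s)\le C_b/\log(1/\gamma)$ for $0<\gamma<1$.
\end{lem}

The proof is in Appendix \ref{app;gen}. If $d=\phi(s)$ and $\log(ep)\le s^{c/2}$ with $c\le1$, then $d^{1-c}\le s^{1-c/2}$, and (C3) implies $M\le e^s$. Taking $\gamma^2=s^{-c/4}$ gives the last assertion of the next theorem.

\begin{thm}[Loss efficiency]\label{thm;eff}
Let the response be Gaussian, Poisson, negative binomial, gamma or inverse Gaussian, and let $\hat\lambda$ minimize the criterion given by \eqref{eq;aic} and \eqref{eq;bhat}. There is $c\in(0,1]$ such that, along every sequence of problems,
\begin{align*}
L_{\hat\lambda}-L^*=\Op(d^{-c})(d+L^*).
\end{align*}
In particular, $L_{\hat\lambda}/L^*\to1$ in probability whenever $L^*/d^{1-c}\to\infty$ in probability. This is the case when $d=\phi(s)$, $s\ge\{\log(ep)\}^{2/c}$ and $\theta^*$ is drawn from $\Pi$.
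\end{thm}

\section{Necessity of the M\"untz condition}\label{sec;nec}

Suppose that (M) fails. Then $\mathcal Y$ has finitely many points in each bounded set, and each of them is an atom of $\nu$. We use the M\"untz theorem for an interval away from the origin \citep[Section 4.2]{BorErd95}. In exponential form, it says that the span of the functions $e^{\theta y_k}$, for distinct real numbers $y_k$, is dense in $C(I)$ if and only if $\sum_{y_k\ne0}1/|y_k|=\infty$.

The closed span $\mathcal E$ of the functions $\theta\mapsto f_\theta(y)$, $y\in\mathcal Y$, is thus a proper subspace of $C(I)$. It contains the constants, because $\sum_yf_\theta(y)\nu(\{y\})$ converges uniformly to one. If $\mathcal E$ were invariant under multiplication by $a'$, it would contain every polynomial in $a'$. These polynomials are dense, since $a'$ is strictly increasing. Hence there is $y_0\in\mathcal Y$ for which $\theta\mapsto a'(\theta)f_\theta(y_0)$ is not in $\mathcal E$.

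By the Hahn--Banach theorem, some signed measure on $I$ annihilates $\mathcal E$ but not this function. Its total mass is zero, so it is a multiple of $\pi_1-\pi_0$ for two probability measures $\pi_0$ and $\pi_1$. Draw $\theta$ from $\pi_j$ and then $y$ from $f_\theta$. The law of $y$ is the same for $j=0$ and $j=1$, but $\E_j[a'(\theta)1\{y=y_0\}]$ is not. The indicator of $y_0$ is a difference of indicators of two half-lines on $\mathcal Y$. There is therefore a threshold $q$ with $\Prob(y>q)>0$ such that the equations
\begin{align*}
a'(t_j)=\E_j[a'(\theta)\mid y>q],\qquad j=0,1,
\end{align*}
define two distinct points $t_0,t_1\in I$.

Take the identity design and $d=n$, so that (C2) holds for all $\theta^*\in I^n$. Consider the two fits
\begin{align*}
\hat\theta_{0,i}=t_0,\qquad\hat\theta_{1,i}=t_0+(t_1-t_0)1\{y_i>q\}.
\end{align*}
If the $\theta_i^*$ are drawn independently from $\pi_j$, the law of large numbers gives
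\begin{align*}
\frac{L_1-L_0}{n}\stackrel{\rm p}{\to}2\Prob(y>q)\{a(t_1)-a(t_0)-a'(t_j)(t_1-t_0)\}.
\end{align*}
By strict convexity, this limit is positive for $j=0$ and negative for $j=1$. The data have the same law in both cases. In one of them, any randomized selector therefore has $L_{\hat\lambda}-L^*\ge cn$ with probability at least $1/2-{\rm o}(1)$. The same bound then holds at some fixed $\theta^*$, while $d+L^*\le Cn$.

This shows that (iii) implies (i) in the following theorem. Theorem \ref{thm;cons} shows that (i) implies (ii), and \eqref{eq;oracle} shows that (ii) implies (iii).

\begin{thm}[Characterization]\label{thm;iff}
Fix $\nu$ and $I$, and allow statistics to be randomized. The following are equivalent.
\begin{itemize}
\item[(i)] Condition (M) holds.
\item[(ii)] Along every sequence of problems satisfying (C1)--(C3), there is a consistent bias correction.
\item[(iii)] Along every such sequence, there is a selector with $L_{\hat\lambda}-L^*=\op(1)(d+L^*)$.
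\end{itemize}
\end{thm}

In particular, the answer depends on the family only through its support, and it does not depend on $I$.

\section{AIC for logistic regression}\label{sec;logit}

\subsection{Failure of efficiency}

For Bernoulli responses, the obstruction applies to the usual penalties themselves. Take $I=[-2,2]$ and the identity design, and let $\eta_\lambda$ be the Lasso, SCAD, MCP or Bridge penalty. A global minimizer of \eqref{eq;pen} is $\hat\beta_{\lambda,i}=\tau_\lambda(2y_i-1)$, where $\tau_\lambda$ is the smallest minimizer of $\log(1+e^{-\tau})+\eta_\lambda(\tau)$ on $[0,2]$.

For large $\lambda$ we have $\eta_\lambda(\tau)\ge\tau$ on $[0,2]$, so $\tau_\lambda=0$. As $\lambda\to0$, the penalty tends to zero uniformly on $[0,2]$ and its derivative does so on $[1,2]$. Hence $\tau_\lambda=2$ for small $\lambda$. Assume that the grid contains one value of each kind.

Let the $\theta_i^*$ be independent and uniform on $\{-b,b\}$. For every $b$, the vector $y$ is uniform on $\{0,1\}^n$. Since $a(\theta)-a(0)=\theta/2+\log\cosh(\theta/2)$, the law of large numbers gives, uniformly in $\lambda$,
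\begin{align*}
\frac{L_\lambda-L(0)}{2n}=\psi_b(\tau_\lambda/2)+\op(1),\qquad\psi_b(u)=\log\cosh u-u\tanh^2(b/2).
\end{align*}
For $u\le0.2$ we have $\psi_2(u)>-0.117$, whereas $\psi_2(1)<-0.146$. For $u\ge0.2$, convexity gives $\psi_{0.2}(u)\ge\psi_{0.2}(0.2)>0.017$, whereas $\psi_{0.2}(0)=0$.

For any selector, the event $\tau_{\hat\lambda}/2\le0.2$ has the same probability under $b=2$ and under $b=0.2$. Under one of them, therefore, $L_{\hat\lambda}-L^*\ge n/30$ with probability at least $1/2-{\rm o}(1)$. We always have $L^*\le L(0)\le2n\log2$. We also have $L^*\ge cn$ with probability tending to one, because $2y_i-1$ and $\theta_i^*$ have opposite signs for a positive fraction of the indices. This proves the following theorem.

\begin{thm}[Logistic regression]\label{thm;logit}
For the design, penalties and grids above, every randomized selector satisfies
\begin{align*}
\liminf_{n\to\infty}\ \sup_{\theta^*\in I^n}\Prob(L_{\hat\lambda}\ge1.02L^*\text{ and }L^*\ge cn)\ge1/2 .
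\end{align*}
\end{thm}

\subsection{Designs with small leverages}

Let $\mathcal Y$ be finite. Take the kernel $g(y,x;t)=y-a'(t)$ for $y,x\in\mathcal Y$, and zero otherwise. It has a fixed size $V$. The bracket in \eqref{eq;defect} equals $\{f_t(x)/f_\theta(x)-1\}\{a'(\theta)-a'(t)\}$, so $r(\theta,t)\le C(\theta-t)^4$.

Suppose that the pilot on each half is computed from the other half, and that
\begin{align}
\sum_i(\tilde\theta_i-\theta_i^*)^2=\Op(d),\qquad\sum_i(\tilde\theta_i-\theta_i^*)^4=\Op(\gamma^2d).
\label{eq;four}
\end{align}
Use \eqref{eq;bhat} with this kernel, the single scale $A=d$, and $K$ and $h$ from \eqref{eq;par}. Then \eqref{eq;sur1} gives $\Delta^2=\Op(\gamma^2d+d^{15/16})$ on each half. Since $\|v_\lambda\|^2+A=\Op(1)(d+L_\lambda)$ uniformly in $\lambda$, it follows that $\varepsilon=\Op(\gamma+d^{-1/32})$.

Now let $X$ have rank $p$, and let $H=X(X^\T X)^{-1}X^\T$. In Appendix \ref{app;lev} we construct a pilot that satisfies \eqref{eq;four} with $d=p$ and $\gamma^2=\sum_iH_{ii}^2/p$, uniformly over $\theta^*=X\beta^*\in I^n$.

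For a converse, consider a one-way layout with group sizes $n_1,\ldots,n_p$, so that $\sum_iH_{ii}^2=\sum_k1/n_k$. If this sum is not ${\rm o}(p)$, then along a subsequence a positive fraction of the groups have one fixed size. In the remaining groups, set the parameter and the fits equal to a common constant. The sums within the chosen groups are sufficient, and they follow a natural exponential family with finite support. Section \ref{sec;nec} then supplies two fits for which no selector has excess loss $\op(p)$. By \eqref{eq;oracle}, they admit no consistent correction.

\begin{thm}[Leverage]\label{thm;lev}
Let $\mathcal Y$ be finite, let $X$ have rank $p\to\infty$, and assume (C1) and (C3) with $d=p$ and $\theta^*=X\beta^*$. If $\sum_iH_{ii}^2={\rm o}(p)$, every collection of fits has a bias correction that is consistent uniformly in $\beta^*$. For one-way layouts this condition is also necessary.
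\end{thm}

\section{Conclusion and future works}\label{sec;con}

For one-parameter families with bounded linear predictors, the M\"untz condition on the support decides whether the AIC can be corrected consistently under every design and for every fit. When it holds, approximate sparsity of the truth is enough, and no oracle property is needed. When it fails, no criterion works without a further assumption on the design or on the fits.

Several questions remain. The exponent $c$ is small and has not been optimized, and we make no claim about performance at practical sample sizes. The pilot in Lemma \ref{lem;pilot} requires a search over subsets, although any pilot that uses only the other half and satisfies the same bound can replace it. We have not treated vector responses, unknown dispersion or a continuum of tuning values. Finally, for logistic regression the exact class of designs that admit a consistent correction is not known. In particular, our results leave open dense designs with $p$ proportional to $n$.

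\appendix

\section{Proof of Lemma \ref{lem;pilot}}\label{app;pilot}

The coordinates of $\xi=z-\mu$ are independent and centered, and $\E[e^{t\xi_i}]\le e^{Ct^2}$ for $|t|\le c$. Let $\bar S$ be the support of $\bar\beta$. For $S\subset\{1,\ldots,p\}$, let $\mathcal V_S$ be the span of the columns in $S\cup\bar S$, and put $k_S=\phi(|S|)+d$. Since $\phi(k)\ge k$, we have $\dim\mathcal V_S\le k_S$.

The symmetric convex body
\begin{align*}
\mathcal C_S=\{v\in\mathcal V_S:\ \|v\|_\infty\le|I|,\ \|v\|^2\le k_S\}
\end{align*}
has a $1/2$-net, in the norm that it defines, with at most $5^{k_S}$ points. The supremum of $\xi^\T v$ over $\mathcal C_S$ is at most twice the maximum over this net. Each $v\in\mathcal C_S$ satisfies $\E[\exp(c\xi^\T v)]\le e^{Ck_S}$. Hence, for a large $C$, the supremum exceeds $Ck_S$ with probability at most $e^{-2k_S}$. As $\binom pk\le e^{\phi(k)}$, these probabilities sum to at most $2e^{-d}$. Outside the exceptional event, rescaling gives
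\begin{align}
\xi^\T v\le C(k_S+k_S^{1/2}\|v\|)\qquad\text{for all $S$ and all $v\in\mathcal V_S$ with $\|v\|_\infty\le|I|$.}
\label{eq;net}
\end{align}

Let $S$ be the support chosen by the pilot. Comparison with $X\bar\beta$ gives
\begin{align*}
L(\tilde\theta^{\mathcal N})/2+C_0\phi(|S|)\le(C+C_0)d+\xi^\T(\tilde\theta^{\mathcal N}-X\bar\beta).
\end{align*}
By \eqref{eq;net}, the last term is at most $L(\tilde\theta^{\mathcal N})/4+C'k_S$, where $C'$ does not depend on $C_0$. Taking $C_0=C'$ completes the proof.

\section{Proof of Lemma \ref{lem;muntz}}\label{app;muntz}

Write $\E_\theta[g_0]=\int g_0f_\theta\,{\rm d}\nu$. The bracket in \eqref{eq;defect} vanishes when the inner integral equals
\begin{align*}
F_{x,t}(\theta)=\{a'(\theta)-a'(t)\}f_\theta(x)/f_t(x).
\end{align*}

\medskip\noindent\emph{Reduction to approximation in $C^1(I)$.}
Let $0<\gamma\le1/2$, and choose $T\ge1$ with $\sup_{\theta\in I}\Prob_\theta(|y|>T)\le\gamma^2$. Suppose that, for $x\in\mathcal Y\cap[-T,T]$ and $t\in I$, we have jointly measurable functions $g_0(\cdot,x;t)$ that are bounded by $G$, are supported in $[-T',T']$ with $T'\ge T$, and satisfy
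\begin{align}
\|\theta\mapsto\E_\theta[g_0]-F_{x,t}(\theta)\|_{C^1(I)}\le\delta\le1 .
\label{eq;c1}
\end{align}
For these $x$ put $g=g_0-\E_t[g_0]1\{|y|\le T\}/\Prob_t(|y|\le T)$, and for other $x$ put $g=0$. Since $F_{x,t}(t)=0$, we have $|\E_t[g_0]|\le\delta$. The function $\E_\theta[g]-F_{x,t}(\theta)$ vanishes at $\theta=t$, and its derivative is at most $C\delta$ in absolute value. Moreover, $f_t(x)/f_\theta(x)\le e^{CT}$ for $|x|\le T$. Thus $g$ is a kernel of size $\max\{G+2,e^{T'}\}$ with
\begin{align}
r(\theta,t)\le C(\delta^2e^{CT}+\gamma^2)(\theta-t)^2 .
\label{eq;red}
\end{align}

\medskip\noindent\emph{Families satisfying (M).}
We claim that the functions $\theta\mapsto\E_\theta[g_0]$, with $g_0$ bounded and compactly supported, are dense in $C^1(I)$. We follow the complex-analytic proof of the M\"untz theorem. Let $\mathcal L$ be a continuous linear functional that annihilates them, and put $\Phi(\zeta)=\mathcal L(\theta\mapsto e^{\zeta\theta-a(\theta)})$. This function is entire, and
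\begin{align*}
|\Phi(\zeta)|\le C\|\mathcal L\|(1+|\zeta|)e^{b|{\rm Re}\,\zeta|},\qquad b=\max_{\theta\in I}|\theta| .
\end{align*}
Since $\int g_0\Phi\,{\rm d}\nu=0$ for all $g_0$, it vanishes on $\mathcal Y$.

The two functions $\Phi(\pm\zeta)e^{-b\zeta}/(\zeta+2)$ are bounded and analytic on ${\rm Re}\,\zeta>-1$. Unless $\Phi\equiv0$, the Blaschke condition shows that their non-negative real zeros $y$ satisfy $\sum(1+y)^{-1}<\infty$. This contradicts (M), so $\Phi\equiv0$. Differentiating at zero, we see that $\mathcal L$ annihilates every $\theta^ke^{-a(\theta)}$. Hence $\mathcal L=0$, which proves the claim.

The set $\{F_{x,t}:|x|\le T,\ t\in I\}$ is compact in $C^1(I)$. For any $\delta$, finitely many functions $g_0$ therefore suffice for \eqref{eq;c1}, and choosing the first one that works is measurable. Letting $\delta\to0$ and then $\gamma\to0$ in \eqref{eq;red} gives $\omega(V)\to0$.

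\medskip\noindent\emph{The five families.}
By \eqref{eq;red}, it suffices to achieve \eqref{eq;c1} for small $\gamma$ with $T\le C\log(1/\gamma)$ and with $\delta$ any prescribed power of $\gamma$, while $G$ and $e^{T'}$ are bounded by powers of $1/\gamma$.

We first represent the function $\theta\mapsto f_\theta(u)$. If $u$ is an atom, it equals $\E_\theta[g_0]$ for $g_0=1_{\{u\}}/\nu(\{u\})$. If $\nu$ has a positive Lebesgue density $\nu'$ on $[u,u+\epsilon]$, where $\epsilon\le1$, then $g_0=1_{[u,u+\epsilon]}/(\epsilon\nu')$ reproduces it with $C^1$ error at most $C\epsilon e^{C|u|}$. We may take $\epsilon$ to be a high power of $\gamma$. It is thus enough to approximate $F_{x,t}$ by a combination $\sum_jc_jf_\theta(u_j)$, depending continuously on $(x,t)$, such that
\begin{itemize}
\item $\sum_j|c_j|$ and each $e^{|u_j|}$ are at most a power of $1/\gamma$, and
\item the mass of $\nu$ at $u_j$, or its density on $[u_j,u_j+1]$, is at least a power of $\gamma$.
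\end{itemize}

For the Poisson family, $a'(\theta)f_\theta(x)=f_\theta(x+1)$. So $F_{x,t}$ is exactly a combination of $f_\theta(x)$ and $f_\theta(x+1)$, with coefficients at most $e^{CT}$. Let $T$ be the least integer with $T!\ge\gamma^{-3}$. For small $\gamma$, the tail probability is at most $C^T/T!\le\gamma^2$. The masses involved are at least $1/(T+1)!\ge\gamma^C$.

For the Gaussian family, $a'(\theta)f_\theta(x)$ is a constant multiple of $\partial f_\theta(x)/\partial x$. A difference quotient with step $\epsilon_1\le1$ approximates this derivative with $C^1$ error at most $\epsilon_1e^{CT}$. Take $T=C\{\log(1/\gamma)\}^{1/2}$, and let $\epsilon_1$ be a power of $\gamma$. The density of $\nu$ on $[-T,T+2]$ is at least $\gamma^C$.

For the other three families, the mass at an integer $u\ge1$, or the density at a real $u\ge1$, is at least $e^{-Cu}$. Take $T=C\log(1/\gamma)$. As a function of $e^\theta$, the product $F_{x,t}(\theta)e^{a(\theta)-\theta}$ is analytic and bounded by $e^{CT}$ in a fixed complex neighborhood of the interval $\{e^\theta:\theta\in I\}$. Its Chebyshev coefficients therefore decay geometrically at a fixed rate. Truncation at a degree $N$ proportional to $\log(1/\gamma)$ makes the $C^1$ error any prescribed power of $\gamma$. The monomial coefficients of the truncation sum in absolute value to at most $e^{C(T+N)}$. Multiplying back by $e^{\theta-a(\theta)}$ gives the required combination, with $u_j=j$ for $1\le j\le N+1$.

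\section{Proof of Lemma \ref{lem;chain}}\label{app;chain}

If $\nu(\mathcal K)=0$, the chain does not move and $e_k^2\le\|\tilde\mu-\mu\|^2=\Gamma$. Assume then that $\nu(\mathcal K)>0$. In this proof $W$ stands for $(2V)^C$, with an exponent that may increase from line to line.

Fix a coordinate $i$, and write $f=f_{\theta_i^*}$, $\tilde f=f_{\tilde\theta_i}$ and $\delta=|\tilde\theta_i-\theta_i^*|$. Let $P$ and $\tilde P$ be the probabilities of $\mathcal K$ under $f$ and $\tilde f$. Let $f^{(k)}$ be the density of $y_i^{(k)}$. Outside $\mathcal K$ we have $f^{(k)}=f$. On $\mathcal K$ we have $f^{(k)}=(1-h\tilde P)f^{(k-1)}+hP\tilde f$, and hence
\begin{align*}
f^{(k)}=(1-t_k)f+t_k(P/\tilde P)\tilde f,\qquad t_k=1-(1-h\tilde P)^k\le Kh .
\end{align*}
On $\mathcal K$, $|\log(\tilde f/f)|\le\delta(\log V+C)$, and the same bound holds for $|\log(P/\tilde P)|$. Since $\delta\le|I|$, it follows that on $\mathcal K$, for $0\le k\le K$,
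\begin{align}
\tilde f/f^{(k)}\le W,\qquad|f^{(k)}/f-1|+|f/f^{(k)}-1|\le WKh\delta .
\label{eq;ratio}
\end{align}
The Kullback--Leibler divergence of $f^{(k)}$ from $f$ is at most the $\chi^2$ divergence, and so at most $(WKh\delta)^2$. Summing over $i$ and applying Pinsker's inequality proves the first assertion.

Now condition on $y^{(k)}$. The coordinates of $w^{(k)}$ remain independent. A replacement of the value $y'$ by the value $x$ has joint density $hf^{(k-1)}(y')\tilde f(x)$ on $\mathcal K^2$. Given $y_i^{(k)}=x$, a replacement therefore took place at step $k$ with probability at most $hW$, and
\begin{align*}
b_i:=\E[w_i^{(k)}\mid y^{(k)}]-\mu_i
=\frac{\tilde f(x)}{f^{(k)}(x)}\int g(y',x;\tilde\theta_i)f^{(k-1)}(y')\nu({\rm d}y')-(\mu_i-\tilde\mu_i).
\end{align*}
By \eqref{eq;ratio}, $b_i$ differs from the bracket in \eqref{eq;defect} by at most $WKh\delta$. Also $f^{(k)}\le(1+WKh)f$. Consequently,
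\begin{align*}
\E[\|b\|^2]\le2(1+WKh)\Gamma+2W^2K^2h^2R .
\end{align*}

Given $y^{(k)}$, the variable $Z_\lambda=u_\lambda(y^{(k)})^\T(w^{(k)}-\mu-b)$ is a sum of independent centered terms. Their total variance is at most $W/h$, and each is bounded by $W/(hA^{1/2})$. Bernstein's inequality and a union bound give
\begin{align*}
\E[\max_\lambda Z_\lambda^2]\le CW^2\left\{\frac{\log(2M)}{h}+\frac{\log^2(2M)}{h^2A}\right\}.
\end{align*}
The second assertion follows from $e_k\le\|b\|+\max_\lambda|Z_\lambda|$.

\section{Proof of Lemma \ref{lem;gen}}\label{app;gen}

Here constants may also depend on $b$. Before conditioning, the variances of the $\xi_i$ are at most one and sum to $s$. The inequality of \citet{Sid67} for centered normal vectors gives
\begin{align*}
\Prob(\|\xi\|_\infty\le b)\ge\prod_i\Prob(|\xi_i|\le b)\ge e^{-Cs}.
\end{align*}
Thus $\Pi$ has Lebesgue density at most $e^{Cs}$ on $\mathcal V$. Also $\E_\Pi[e^{\|\xi\|^2/4}]\le e^{Cs}$, so $\E_\Pi[\|\xi\|^2]\le Cs$.

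Let ${\rm Q}$ be the law under which $\theta^*$ follows $\Pi$ while the data are generated independently from $\theta^0$. The divergence of the true joint law from ${\rm Q}$ is at most $Cs$. On the event $\Omega=\{L^*\le\gamma^2s\}$, the vector $\theta^*$ lies in one of $M$ balls of radius $C\gamma s^{1/2}$ determined by the data. Hence ${\rm Q}(\Omega)\le M(C\gamma)^s\le(eC\gamma)^s$. The data processing inequality gives
\begin{align*}
\Prob(\Omega)\log\{1/{\rm Q}(\Omega)\}\le Cs+\log2 .
\end{align*}
This proves the lemma for small $\gamma$. For the other values it holds after enlarging $C_b$.

\section{Proof of (\ref{eq;four}) for full-rank designs}\label{app;lev}

Extend $a$ from $I$ to a twice continuously differentiable function $\bar a$ on $\mathbb R$ whose second derivative is constant on each side of $I$. Then $\bar a''$ is Lipschitz and lies between $c$ and $C$. For a half $\mathcal N$, let $\check\theta$ maximize $z^\T\theta-\sum_i\bar a(\theta_i)$ over the column space of $X$. Let the pilot be its coordinatewise projection onto $I$.

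Let the columns of $U$ be an orthonormal basis of the column space. Put $D={\rm diag}(a''(\theta_i^*))$ and
\begin{align*}
\zeta=U(U^\T DU)^{-1}U^\T(z-\mu).
\end{align*}
The $i$-th row of the matrix in this formula has squared norm at most $CH_{ii}$. The $z_i$ are independent and bounded, so $\E[\zeta_i^2]\le CH_{ii}$ and $\E[\zeta_i^4]\le CH_{ii}^2$.

The score equation is $U^\T\{\bar a'(\check\theta)-\mu\}=U^\T D\zeta$. By Taylor's theorem it becomes
\begin{align*}
U^\T\{\bar a'(\check\theta)-\bar a'(\theta^*+\zeta)\}=U^\T\rho,\qquad|\rho_i|\le C\zeta_i^2 .
\end{align*}
The vector $\chi=\check\theta-\theta^*-\zeta$ lies in the column space. Taking the inner product with $U^\T\chi$ and using $\bar a''\ge c$, we get $\|\chi\|^2\le C\sum_i\zeta_i^4$.

The error of the pilot in coordinate $i$ is at most $\min\{|I|,|\zeta_i|+|\chi_i|\}$. Its square is at most $2(\zeta_i^2+\chi_i^2)$, and its fourth power is at most $C(\zeta_i^4+\chi_i^2)$. The two sums in \eqref{eq;four} therefore have expectations at most $Cp$ and $C\sum_iH_{ii}^2$.

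\end{document}
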